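# Geodesic Congestion and the Convergence Time of Discrete Deal-Agreement Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete deal-agreement algorithm of Dinitz, Dolev and Kumar moves integer loads until neighboring nodes differ by at most one. Its transfers are *fair*: none exceeds half of the load difference on its edge. The speed of diffusion on a given graph is described by the spectral gap, and we ask which parameter does the same for this algorithm. Our answer is the *geodesic congestion* $\kappa$, the node congestion needed to link two equal-size node sets by paths of minimum total length.

On a connected $n$-node graph of diameter $D$ and maximum degree $\Delta$, the algorithm takes $O(\Delta\kappa D\log(nK))$ rounds from initial discrepancy $K$. Conversely, some input of discrepancy at most $D+1$ needs $\Omega(\kappa+D)$ rounds under every fair schedule, even a centralized one, in which a node sends once and receives once per round.

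It follows that the algorithm takes $O(\Delta^2D^2\log(nK))$ rounds on abelian Cayley graphs. For polynomial $K$ this is polylogarithmic on the hypercube, where the previous bound was superlinear in $n$. On a random regular graph of fixed degree $d\ge3$, and for $D+1\le K\le n^{O(1)}$, the worst-case time is $n^{1/3+o(1)}$ with high probability, both for the algorithm and for the best such schedule.

## 1 Introduction

Each node of a connected graph $G=(V,E)$ holds an integer load, and neighbors may pass units of load to each other. The *discrepancy* of a state is its largest load minus its smallest load. A state is *1-Balanced* if the loads at the ends of every edge differ by at most one. Throughout, $G$ has $n\ge2$ nodes, diameter $D$ and maximum degree $\Delta$.

Dinitz, Dolev and Kumar [1] reach a 1-Balanced state by a greedy rule. Every node offers half of the load difference, rounded down, to its least loaded neighbor, and every node accepts its largest offer. The rule never raises the maximum load or lowers the minimum, so it can be interrupted safely. They prove that it ends within $O(nD\log(nK/D)+nD^2)$ rounds from discrepancy $K$. Two matters remain unexplained.

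- The bound is at least $n$ on every graph. It does not tell a hypercube or an expander from a network with a real bottleneck.
- The comparison with diffusion in [1] is made over the worst graphs of each size. It does not say whether a graph that is good for diffusion is good for deal-agreement.

We therefore ask: *which property of a graph determines how long the algorithm runs on it?*

Let $A,B\subseteq V$ be disjoint sets of equal size. A *linkage* is a family of $|A|$ paths that join $A$ to $B$ bijectively. The pairing is free, and the paths may overlap. The *congestion* of a linkage is the largest number of its paths that contain one node. A linkage is *shortest* if its total length equals the minimum possible value $W(A,B)$. The **geodesic congestion** of $G$ is

$$\kappa=\max_{A,B}\ \min\{\text{congestion of }\mathcal P:\ \mathcal P\text{ is a shortest linkage from }A\text{ to }B\}.$$

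A transfer of $l$ units over an edge is *fair* if the sender has at least $2l$ more than the receiver [1]. In each round of a *fair schedule*, every node sends at most one transfer and receives at most one, and all transfers are fair for the loads at the start of the round. We compare two quantities, both maximized over initial states of discrepancy at most $K$:

- $T(G,K)$ is the number of rounds the algorithm needs to reach a 1-Balanced state, under the worst tie-breaking.
- $T^*(G,K)$ is the length of a shortest fair schedule that reaches a 1-Balanced state. The schedule may be planned with full knowledge of the input.

We prove the following.

- **Every graph** (Theorems 1 and 2). For $K\ge D+1$,
$$\max\{D,(\kappa-1)/2\}\ \le\ T^*(G,K)\ \le\ T(G,K)=O(\Delta\kappa D\log(nK)).$$
The upper bound holds for all $K\ge1$.
- **Abelian Cayley graphs** (Theorem 3). Here $T=O(\Delta^2D^2\log(nK))$. On tori of fixed dimension and equal sides, this is optimal among fair schedules up to the logarithm, once $K$ is a large enough multiple of $D$.
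- **Degree three** (Theorem 4). An explicit family of networks of maximum degree three has $T=O(\log^7n\log(nK))$.
- **Random regular graphs** (Theorem 5). For fixed degree $d\ge3$ and $D+1\le K\le n^{O(1)}$, both $T$ and $T^*$ equal $n^{1/3}$ up to polylogarithmic factors, with high probability.

*Remark:* The first result gives $T=O(\Delta D\log(nK))\cdot T^*$ for $K\ge D+1$. So on any graph of polylogarithmic degree and diameter, and for polynomial $K$ in this range, central planning of fair transfers improves the worst case by only a polylogarithmic factor.

**Organization of the paper.** Section 1.1 gives an example and Section 1.2 discusses earlier work. Section 2 proves the general bounds. Section 3 treats fast networks, Section 4 treats random regular graphs, and Section 5 concludes.

### 1.1 Expansion vs Geodesic Congestion

Without the word "shortest", the definition of $\kappa$ would measure the reciprocal of vertex expansion. The following example shows why the word matters.

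Join the roots $u,v$ of two complete binary trees of depth $r$ by an edge. Give the nodes at depth $j$ under $u$ load $r+2+j$, and those at depth $j$ under $v$ load $r-j$. Only the edge $uv$ is unbalanced. However, leaves on opposite sides are at distance $2r+1$ and differ in load by $2r+2$. Hence all the leaves on one of the sides must change, and at least $2^r$ units cross $uv$, one per round.

Now join the leaves in pairs by $2^r$ new paths of length $2r+2$, with loads falling by one along each new edge. The two sides are now well connected, and diffusion would use all the new paths. Fair transfers never use them, because no new edge ever has a difference of two. These routes are only one edge longer than the shortest ones, and they give no help.

### 1.2 Related Work

**Reaching a 1-Balanced state.** The closest work besides [1] is that of Feuilloley, Hirvonen and Suomela [2]. They prove an $\Omega(K^2)$ lower bound on paths for algorithms that make fair transfers along matchings. They also prove a $\Delta^{\Omega(K)}$ lower bound on two joined trees, for algorithms with limited flow per round. Our example builds on those trees. Theorem 2 finds an obstruction of this kind in every graph, and Theorem 1 shows that it accounts for the running time up to a factor $O(\Delta D\log(nK))$. The discrete algorithm of [2] for general graphs is not a fair schedule, and its time bound is exponential in the maximum load.

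The 1-Balanced states are also the Nash equilibria of selfish unit tasks on a network [3]. For a randomized protocol in that model, Adolphs and Berenbrink [4] bound the final phase by $O(n\Delta^2/\lambda_2)$ expected rounds, where $\lambda_2$ is the spectral gap of the Laplacian. Gilbert et al. [5] study a continuous rule close to that of [1] on dynamic graphs.

**Spectral and expansion bounds.** Rounded diffusion [6] and threshold rules [7] quickly reach a discrepancy that depends on the graph. Randomized rounding reaches constant discrepancy within the spectral time bound [8, 9]. It moves units over edges of difference one, so it is not fair, and our lower bounds do not apply to it.

**Techniques.** Inequalities between the distance to a property and the number of violated edges come from monotonicity testing [10]. Versions for the Lipschitz property on hypercubes and grids appear in [11, 12]. Their connection to routing on the directed hypercube is developed in [13, 14]. Lemma 7 combines the sorting argument of [10] with the diagonal pushes used on paths in [2]. The second part of Lemma 3 adapts the canonical path method [15].

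**Table 1.** Rounds needed to reach a 1-Balanced state, for $K=n^2$. The last row holds with high probability.

| Graph | Bound on $T$ in [1] | Protocol of [4] | Our bound on $T$ | Our bound on $T^*$ |
|---|---|---|---|---|
| Hypercube | $O(n\log^2n)$ | $O(n\log^2n)$ | $O(\log^5n)$ | $\Omega(\log n)$ |
| Torus of fixed dimension $k$ | $O(n^{1+2/k})$ | $O(n^{1+2/k})$ | $O(n^{2/k}\log n)$ | $\Omega(n^{2/k})$ |
| Random $d$-regular, fixed $d\ge3$ | $O(n\log^2n)$ | $O(n)$ | $O(n^{1/3}\log^{7/3}n)$ | $\Omega(n^{1/3}/\log n)$ |

## 2 Single Proposal Load Balancing in General Graphs

### 2.1 The Algorithm and Two Tools

We analyze the discrete single proposal algorithm of [1] unchanged. Ties may be broken in any way.

> **Algorithm 1** (Algorithm 2 of [1]). In every round, with $x$ the current loads:
> 1. Each node $u$ picks a least loaded neighbor $v$. If $x(u)-x(v)\ge2$, it proposes to send $\lfloor(x(u)-x(v))/2\rfloor$ units to $v$.
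> 2. Each node that received proposals accepts a largest one.
> 3. The accepted transfers are made, and the new loads are announced.

Every execution is a fair schedule, so $T^*\le T$. Adding a constant to all loads changes nothing, so we allow a state to be any function $x:V\to\mathbb Z$. Let $\mathcal L$ be the set of 1-Balanced states, and put

$$M(x)=\min_{y\in\mathcal L}\|x-y\|_1 .$$

We write $x(A)=\sum_{u\in A}x(u)$ and $z_+=\max\{z,0\}$. For $y\in\mathcal L$, an oriented edge $(u,v)$ is *descending* if $y(u)-y(v)=1$.

**Lemma 1.**
1. *For all disjoint $A,B$ of equal size there is $y\in\mathcal L$ such that a linkage from $A$ to $B$ is shortest if and only if all its edges are descending.*
2. *For every state $x$ there are disjoint sets $A,B$ of equal size, possibly empty, with $M(x)=x(A)-x(B)-W(A,B)$.*

*Proof.* Let $f\ge0$ denote a flow on the oriented edges and $b(u)$ its net outflow at $u$. The node-arc incidence matrix is totally unimodular, so the linear programs below and their duals have integer optimal solutions.

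For part 1, $W(A,B)$ is the minimum of $\sum f$ subject to $b=1_A-1_B$. Duality gives $y\in\mathcal L$ with $y(A)-y(B)=W(A,B)$. The length of a linkage therefore exceeds $W(A,B)$ by the sum, over its edges $(u,v)$, of the nonnegative numbers $1-(y(u)-y(v))$.

For part 2, maximize $\sum f(u,v)(x(u)-x(v)-1)$ subject to $|b(u)|\le1$ for all $u$. The dual minimizes $\|\delta\|_1$ subject to $\delta(u)-\delta(v)\ge x(u)-x(v)-1$ on all oriented edges. Substituting $y=x-\delta$ shows that its value is $M(x)$. An integer optimal flow has $b=1_A-1_B$ for some $A,B$. Its value is $x(A)-x(B)-\sum f$, and optimality gives $\sum f=W(A,B)$. ∎

**Lemma 2.** *The transfers of one round of a fair schedule can be made one at a time so that each is fair when it is made. If their sizes are $l_1,l_2,\dots$, then the round lowers $\sum_u(x(u)-c)^2$ by at least $2\sum_i l_i^2$ for every constant $c$. It does not increase $\|x-y\|_1$ for any $y\in\mathcal L$.*

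*Proof.* Order the transfers by increasing initial load of the sender. When $u$ sends to $v$, node $u$ has neither sent nor received, and $v$ has not received. So their difference is at least its initial value, and the transfer is fair.

A fair transfer of $l$ units lowers the sum of squares by $2l(x(u)-x(v)-l)\ge2l^2$, as in [1]. It also splits into $l$ unit moves, each across a difference of at least two. Put $\delta=x-y$. Before each unit move, the integers $\delta(u),\delta(v)$ satisfy $\delta(u)\ge\delta(v)+1$. Hence $|\delta(u)-1|+|\delta(v)+1|\le|\delta(u)|+|\delta(v)|$. ∎

### 2.2 Upper Bound and Analysis

The variance of the loads need not decay geometrically, since a 1-Balanced state can have large variance. We instead measure progress toward the whole set $\mathcal L$. For a state $x$, let

$$g(u)=\max_{v:\,uv\in E}(x(u)-x(v)-1)_+ .$$

Every path $u_0,\dots,u_j$ satisfies

$$x(u_0)-x(u_j)-j\le\sum_{i<j}g(u_i).\tag{1}$$

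**Lemma 3.** *Let $y\in\mathcal L$ attain $M(x)$, and put $\delta=x-y$. Then*

$$\|\delta\|_1\le\kappa\|g\|_2^2\qquad\text{and}\qquad\|\delta\|_2^2\le12\kappa D\|g\|_2^2 .$$

*Proof.* Take $A,B$ from Lemma 1(2), and a shortest linkage between them of congestion at most $\kappa$. Summing (1) over its paths gives $M(x)\le\kappa\|g\|_1$. Since $g$ is integer valued, $\|g\|_1\le\|g\|_2^2$. This proves the first bound.

Let $H=\{u:\delta(u)\ge4D\}$. At most $n/2$ nodes have $\delta>0$, since otherwise $y+1$ would be closer to $x$ than $y$ is. So there is a set $H'$ of $|H|$ nodes with $\delta\le0$. Take a shortest linkage from $H$ to $H'$ of congestion at most $\kappa$. Each of its paths $P$, say from $a$ to $b$, has length $j\le D$. Thus

$$x(a)-x(b)-j=\delta(a)-\delta(b)+y(a)-y(b)-j\ge\delta(a)-2D\ge\delta(a)/2 .$$

By (1) and the Cauchy–Schwarz inequality, $\delta(a)^2\le4D\sum_{u\in P}g(u)^2$. Summing over the paths gives $\sum_{a\in H}\delta(a)^2\le4\kappa D\|g\|_2^2$.

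The nodes with $\delta\le-4D$ obey the same bound: use them as the endpoints of a linkage that starts at nodes with $\delta\ge0$. All other nodes together contribute at most $4D\|\delta\|_1\le4\kappa D\|g\|_2^2$ to $\|\delta\|_2^2$. ∎

For $y\in\mathcal L$, write $c_y=\min y$ and define

$$\Psi_y(x)=\sum_u\Big[(x(u)-c_y)^2-(y(u)-c_y)^2+2D\,|x(u)-y(u)|\Big].$$

With $\delta=x-y$, the summand equals $\delta(u)^2+2\delta(u)(y(u)-c_y)+2D|\delta(u)|$. Since $0\le y(u)-c_y\le D$,

$$\|\delta\|_2^2\le\Psi_y(x)\le\|\delta\|_2^2+4D\|\delta\|_1 .\tag{2}$$

Our potential is $\Psi(x)=\min_{y\in\mathcal L}\Psi_y(x)$. By (2), it is a nonnegative integer that vanishes exactly on $\mathcal L$.

**Lemma 4.** *If a round of Algorithm 1 takes $x$ to $x'$, then $\Psi(x')\le\big(1-\frac1{32\Delta\kappa D}\big)\Psi(x)$.*

*Proof.* Node $u$ proposes $\lfloor(g(u)+1)/2\rfloor\ge g(u)/2$ units, where zero means no proposal. Each receiver accepts the largest of at most $\Delta$ proposals. So the accepted sizes satisfy $\sum_i l_i^2\ge\|g\|_2^2/(4\Delta)$. By Lemma 2, every $\Psi_y$ drops by at least $\|g\|_2^2/(2\Delta)$, and therefore so does their minimum $\Psi$. On the other hand, (2) and Lemma 3 give $\Psi(x)\le16\kappa D\|g\|_2^2$. ∎

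**Theorem 1.** *For every connected graph and every $K\ge1$,*

$$T(G,K)\le1+32\Delta\kappa D\ln\big(nK(K+2D)\big)=O(\Delta\kappa D\log(nK)).$$

*Proof.* The constant state $y=\min x$ shows that initially $\Psi\le nK(K+2D)$. By Lemma 4, after more than $32\Delta\kappa D\ln(nK(K+2D))$ rounds we have $\Psi<1$. The state is then 1-Balanced. ∎

### 2.3 Lower Bound and Analysis

We first turn a congested pair of sets into a state that is far from $\mathcal L$ but has few unbalanced edges.

**Lemma 5.** *Suppose $\kappa\ge2$. There are $y\in\mathcal L$ and disjoint sets $U,S\subseteq V$, with $S\ne\emptyset$, such that:*
1. *every descending edge that leaves $U$ ends in $S$;*
2. *$M(y+1_U)>(\kappa-2)|S|$.*

*Proof.* Let $A,B$ attain $\kappa$, and take $y$ from Lemma 1(1). Form a network from the descending edges, with unbounded edge capacities and capacity $\kappa-1$ at each node. Add a source with unit arcs to $A$ and a sink with unit arcs from $B$.

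An integer flow of value $|A|$ would give a shortest linkage of congestion below $\kappa$, so no such flow exists. The max-flow min-cut theorem gives $A_0\subseteq A$, $B_0\subseteq B$ and $S\subseteq V$ with

$$|A_0|+|B_0|+(\kappa-1)|S|<|A|,$$

such that every descending path from $A\setminus A_0$ to $B\setminus B_0$ meets $S$.

Let $U$ be the set of nodes reachable from $A\setminus(A_0\cup S)$ by descending paths that avoid $S$, including paths of length zero. Part 1 holds by construction, and $U$ is disjoint from $S$ and from $B\setminus B_0$.

Fix a shortest linkage from $A$ to $B$. At least $|A|-|A_0|-|B_0|-|S|>(\kappa-2)|S|$ of its paths start in $A\setminus(A_0\cup S)$ and end in $B\setminus B_0$. In particular one such path exists, so $S\neq\emptyset$. The ends $a,b$ of such a path satisfy $a\in U$, $b\notin U$ and $y(a)-y(b)=\operatorname{dist}(a,b)$.

For $x=y+1_U$ we thus have $x(a)-x(b)=\operatorname{dist}(a,b)+1$. Every state in $\mathcal L$ must differ from $x$ at $a$ or at $b$. These pairs are disjoint, which proves part 2. ∎

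Consider any state $y+1_X$ with $y\in\mathcal L$. An edge has difference at least two only if it is descending and leads from $X$ to its complement, and then the difference is exactly two. So a fair transfer moves one element of $X$ along a descending edge, and the state keeps the same form.

**Lemma 6.** *Every connected graph has a state of discrepancy at most $D+1$ with the following property. In every sequence of fair transfers that makes it 1-Balanced, some node receives at least $(\kappa-1)/2$ transfers.*

*Proof.* We may assume $\kappa\ge2$. Start from the state $y+1_U$ of Lemma 5. The final state is $y+1_X\in\mathcal L$ for some $X$ with $|X|=|U|$. Therefore

$$2|U\setminus X|=\|1_U-1_X\|_1\ge M(y+1_U)>(\kappa-2)|S| .$$

At least $|U\setminus X|$ transfers leave $U$, and all of them end in $S$. So some node of $S$ receives more than $(\kappa-2)/2$ transfers, and hence at least $(\kappa-1)/2$. ∎

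**Theorem 2.** *For every connected graph and every $K\ge D+1$, we have $T^*(G,K)\ge\max\{D,(\kappa-1)/2\}$.*

*Proof.* A node receives at most one transfer per round, so Lemmas 2 and 6 give the second bound.

For the first, take nodes $v,w$ at distance $D$. Let $y=\operatorname{dist}(\cdot,v)$ and start from $y+1_{\{w\}}$. The extra unit descends at most one edge per round. Every node other than $v$ has a descending edge leaving it, so the state is not 1-Balanced until the unit reaches $v$. ∎

*Remark:* The factor $\Delta$ cannot be removed from Theorem 1. The complete graph has $\kappa=D=1$. If half of its nodes hold $2$ and half hold $0$, then all proposals of a round may go to one node, and the algorithm takes $n/2$ rounds. The tori of Theorem 3 show that the factor $D$ cannot be removed either.

## 3 Networks with Fast Convergence

### 3.1 Abelian Cayley Graphs

Let $\Gamma$ be a finite abelian group, and let $\Sigma=-\Sigma$ be a generating set of $\Delta$ nonzero elements. The Cayley graph joins $u$ to $u+s$ for all $u\in\Gamma$ and $s\in\Sigma$.

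**Lemma 7.** *On such a graph, every state $x$ of discrepancy at most $R$ satisfies*

$$M(x)\le R\sum_{s\in\Sigma}\sum_{u\in\Gamma}(x(u)-x(u+s)-1)_+ .$$

*Proof.* Assume $0\le x\le R$. Call a cell $(u,h)\in\Gamma\times\{1,\dots,R\}$ occupied if $h\le x(u)$. We will rearrange the occupied cells.

For $t\in\Sigma\cup\{0\}$, a *$t$-defect* is an occupied cell $(u,h)$ with $h\ge2$ such that $(u+t,h-1)$ is empty. Initially there are $\sum_u(x(u)-x(u+t)-1)_+$ such defects. In particular there are no $0$-defects.

For $s\in\Sigma$, the lines $\Lambda_u=\{(u-hs,h):1\le h\le R\}$ partition the cells. An *$s$-push* moves the occupied cells of each line to its lowest positions. It removes all $s$-defects. It changes only lines that contain an $s$-defect, so it changes at most $R$ cells per $s$-defect.

An $s$-push does not increase the number of $t$-defects for any $t$. Indeed, the shift by $(t,-1)$ maps the cells of $\Lambda_u$ of height at least two injectively into $\Lambda_{u+t-s}$. Let these two lines have $k$ and $k'$ occupied cells. Then $\Lambda_u$ has at least $(k-1-k')_+$ $t$-defects before the push, and exactly that many after it.

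Push once for each $s\in\Sigma$. No defects remain. The absence of $0$-defects means that the occupied cells describe a state $z$, and the absence of the other defects means that $z\in\mathcal L$. Finally, $\|x-z\|_1$ is at most the total number of cell changes, which is at most $R$ times the initial number of defects. ∎

**Theorem 3.** *Every connected abelian Cayley graph has $\kappa\le\Delta(D+1)+1$, and hence $T(G,K)=O(\Delta^2D^2\log(nK))$.*

*On the torus $\mathbb Z_N^k$ with fixed $k$, this bound is $O(N^2\log(nK))$. Moreover, there is a constant $C=C(k)$ such that $T^*(G,K)=\Omega(N^2)$ for $K\ge CN$.*

*Proof.* Assume $\kappa\ge2$ and take $x=y+1_U$ from Lemma 5. Its discrepancy is at most $D+1$. Its unbalanced edges have difference two and end in $S$, so there are at most $\Delta|S|$ of them. Lemmas 5 and 7 give $(\kappa-2)|S|<(D+1)\Delta|S|$. This bounds $\kappa$, and Theorem 1 then bounds $T$.

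On the torus, let $\rho(u)$ be the cyclic distance from the first coordinate of $u$ to $0$, and let $\phi$ be $\rho$ minus its mean. Then $|\phi|\le N$ and $\|\phi\|_2^2=\Theta(nN^2)$. Since $\phi$ has mean zero, every $z\in\mathcal L$ satisfies $\langle\phi,z\rangle\le nND\le knN^2$.

Start from $x=C\rho$, with the integer $C$ large enough that $\langle\phi,x\rangle=C\|\phi\|_2^2\ge(k+1)nN^2$. Moving one unit over an edge changes this inner product by at most one. So the transfer sizes of a successful schedule satisfy $\sum l_i\ge nN^2$. By Lemma 2, they also satisfy $\sum l_i^2\le C^2\|\phi\|_2^2\le C^2nN^2$.

A schedule of $t$ rounds has at most $nt$ transfers. The Cauchy–Schwarz inequality gives $(nN^2)^2\le nt\cdot C^2nN^2$, so $t\ge N^2/C^2$. ∎

### 3.2 Networks of Degree Three

The hypercube $Q_m$ has unbounded degree. We reduce the degree while keeping the freedom to cross the dimensions in any order at the same cost.

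Let $m\ge2$ be a power of two. The gadget $F$ consists of $m$ complete binary trees, with roots $p_1,\dots,p_m$ and with $m$ numbered leaves each. For $i\ne j$, leaf $j$ of tree $i$ is joined to leaf $i$ of tree $j$. Then $|F|<2m^2$, and any two roots are at distance exactly $\ell=2\log_2m+1$.

The network $H_m$ has one copy of $F$ for each node of $Q_m$. For each hypercube edge in dimension $i$, an edge called a *link* joins the roots $p_i$ of the two copies. The maximum degree is three, the diameter is $O(m\log m)$, and $m\le\log_2n$.

**Theorem 4.** *The network $H_m$ has $\kappa=O(m^5)$, and hence $T(H_m,K)=O(\log^7n\log(nK))$.*

*Proof.* Take a shortest linkage from $A$ to $B$. For each path with at least three links, call the part strictly between its first and last link its *core*.

A root lies on only one link, so between consecutive links a path travels between distinct roots of one copy. A core with $j$ links therefore has length at least $j+(j+1)\ell$. Conversely, any walk of length $j$ in $Q_m$ lifts to a walk of length at most $j+(j+1)\ell$ between any prescribed roots of its end copies. Since a core is a shortest path, its number of links equals the hypercube distance between its end copies. In particular these copies are distinct.

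Each end of a core lies in a copy adjacent to the copy of the corresponding node of $A\cup B$. So a copy contains the ends of at most $\mu=m|F|$ cores. Greedy coloring splits the cores into at most $2\mu$ classes, such that within a class all end copies are distinct.

For each class, link its starting copies to its ending copies by a shortest linkage of $Q_m$ with congestion at most $\kappa(Q_m)$. Replace the cores of the class by lifts of these paths. This may change the pairing of $A$ with $B$, but it does not increase the total length. The resulting walks therefore form a shortest linkage.

A node lies on at most $2\mu\kappa(Q_m)$ new cores. Every unchanged part of a path stays in the copy of one of its own endpoints in $A\cup B$, or in an adjacent copy. These parts add at most $(m+1)|F|$ to the congestion. Theorem 3 gives $\kappa(Q_m)=O(m^2)$, so $\kappa(H_m)=O(m^5)$. Theorem 1 completes the proof. ∎

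## 4 Random Regular Graphs

Fix $d\ge3$, put $q=d-1$, and let $n\to\infty$ with $dn$ even. Constants may depend on $d$, and *with high probability* (w.h.p.) means with probability tending to one.

We use the configuration model, in which $dn$ half-edges are paired uniformly at random. The outcome is simple with probability bounded away from zero, and conditioned on this it is a uniform $d$-regular graph [16]. So events that hold w.h.p. in this model hold w.h.p. for uniform $d$-regular graphs. These graphs are w.h.p. connected, with $D=O(\log n)$ [17]. In any $d$-regular multigraph, a ball of radius $r$ has at most $3q^r$ nodes.

### 4.1 Lower Bound on the Congestion

**Lemma 8.** *W.h.p., $\kappa\ge n^{1/3}/\ln n$.*

*Proof.* Let $r$ be the least integer with $q^r\ge2n^{1/3}/\ln n$. Then $q^{3r}=o(n)$. Expose the partner of one fixed half-edge, obtaining an edge $uv$, and put $G'=G-uv$.

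Explore $G'$ breadth first from $u$ and from $v$ to depth $r$. This exposes $O(q^r)$ pairs, and each hits an already discovered node with probability $O(q^r/n)$. So w.h.p. we obtain disjoint complete $q$-ary trees $\mathcal T_u,\mathcal T_v$. Let $A$ and $B$ be their leaf sets, each of size $q^r$.

Next explore the set $Y$ of nodes within distance $r$ of $B$ in $G'$. It contains $\mathcal T_v$ and has at most $3q^{2r}$ nodes. Each of the $O(q^{2r})$ new pairs hits $\mathcal T_u$ with probability $O(q^r/n)$. So w.h.p. $Y$ is disjoint from $\mathcal T_u$. Condition on such an exposure.

For a given $a\in A$, explore its ball of radius $r+1$ in $G'$. All previously exposed edges of $G'$ lie inside $\mathcal T_u$ or inside $Y$, so the ball can enter $Y$ only through a new pair. There are $O(q^r)$ new pairs, and each hits $Y$ with probability $O(q^{2r}/n)$. Thus $\operatorname{dist}_{G'}(a,B)\ge2r+2$ with probability $1-o(1)$. By Markov's inequality, w.h.p. this holds for all nodes of a set $A'\subseteq A$ of size at least $q^r/2$.

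Every node of $A'$ is joined to every node of $B$ by a path of length $2r+1$ through $uv$. Hence all shortest paths from $A'$ to $B$ use $uv$. For any $B'\subseteq B$ of size $|A'|$, every shortest linkage from $A'$ to $B'$ has congestion $|A'|$. ∎

### 4.2 Upper Bound on the Congestion

We start with a standard first-moment estimate. Write $e(X)$ for the number of edges with both ends in $X$.

**Lemma 9.** *There is a constant $C_1$ such that, with $\epsilon=C_1/\ln n$, w.h.p. every set $X$ of at most $n^{3/4}$ nodes has $e(X)\le(1+\epsilon)|X|$.*

*Proof.* Fix a size $w\le n^{3/4}$ and put $k=\lfloor(1+\epsilon)w\rfloor+1$. There are at most $2^{dw}(dw)^k$ ways to choose $k$ disjoint pairs among $dw$ half-edges. Each choice is present with probability at most $(2/(dn))^k$. The expected number of violating sets of size $w$ is therefore at most

$$(\mathrm en/w)^w\,2^{dw}(2w/n)^k=(2^{d+1}\mathrm e)^w(2w/n)^{k-w}.$$

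We have $k-w\ge\max\{1,\epsilon w\}\ge(1+\epsilon w)/2$, and $2w/n\le n^{-1/5}$ for large $n$. So this expectation is at most $n^{-1/10}(2^{d+1}\mathrm e^{1-C_1/10})^w$. For large $C_1$, the sum over $w$ is $O(n^{-1/10})$. ∎

**Lemma 10.** *Let $C_2$ be a sufficiently large constant. Let $r$ be the least integer with $q^r\ge C_2(n\ln n)^{1/3}$, and put $s=3q^r$. W.h.p., any two sets of $s$ nodes are at distance at most $2r+1$.*

*Proof.* For a set $X$ of $s$ nodes, let $X_j$ be the set of nodes within distance $j$ of $X$. Then $|X_r|\le s^2\le n^{3/4}$ for large $n$. Suppose that the conclusion of Lemma 9 holds. Every edge that meets $X_j$ lies inside $X_{j+1}$, so for $j<r$,

$$(1+\epsilon)|X_{j+1}|\ge e(X_{j+1})\ge d|X_j|-e(X_j)\ge(q-\epsilon)|X_j| .$$

Hence $|X_r|\ge(1-2\epsilon)^rq^rs$. At least $(d-2-2\epsilon)|X_r|$ edges leave $X_r$. Since $r\le\log_2n$, this number is at least $cs^2$, where $c>0$ depends only on $d$ and not on $C_2$.

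Now fix two sets $X,Y$ of size $s$, without any conditioning. Expose breadth first all pairs that meet $X_{r-1}\cup Y_{r-1}$. This reveals $X_r$ and $Y_r$. If the conclusion of Lemma 9 holds and $\operatorname{dist}(X,Y)\ge2r+2$, then both of the following events occur:

(a) $X_r$ and $Y_r$ are disjoint, and each has at least $cs^2$ unexposed half-edges;

(b) no edge joins $X_r$ to $Y_r$.

Event (a) is determined by the exposure. Given (a), pair the free half-edges of $X_r$ one at a time. This takes at least $cs^2/2$ steps. Until $Y_r$ is hit, each step hits it with probability at least $cs^2/(dn)$. So (a) and (b) both occur with probability at most

$$\exp\!\Big(-\frac{c^2s^4}{2dn}\Big)\le n^{-3s},$$

where the last inequality holds for large $C_2$ because $s^3\ge C_2^3n\ln n$. There are at most $n^{2s}$ pairs $X,Y$. A union bound and Lemma 9 finish the proof. ∎

**Theorem 5.** *Fix $d\ge3$. W.h.p., a uniformly random $d$-regular graph on $n$ nodes satisfies*

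$$n^{1/3}/\ln n\le\kappa=O\big((n\log n)^{1/3}\big).$$

*Consequently, w.h.p., for all $K\ge D+1$,*

$$\Omega(n^{1/3}/\log n)\le T^*(G,K)\le T(G,K)=O\big(n^{1/3}\log^{4/3}n\,\log(nK)\big).$$

*Proof.* Lemma 8 gives the lower bound on $\kappa$. For the upper bound, take $r,s$ from Lemma 10. Suppose that $2s$ paths of some shortest linkage contain one node $v$.

The ball of radius $r$ around $v$ has at most $s$ nodes. So at least $s$ starting points and at least $s$ endpoints of these paths lie outside it. Take $y$ from Lemma 1(1). All the paths are descending. Hence each such starting point $a$ has $y(a)\ge y(v)+r+1$, and each such endpoint $b$ has $y(b)\le y(v)-r-1$.

It follows that $\operatorname{dist}(a,b)\ge y(a)-y(b)\ge2r+2$ for all these $a$ and $b$, whether or not they lie on the same path. This contradicts Lemma 10, so $\kappa<2s$. The time bounds follow from Theorems 1 and 2 and $D=O(\log n)$. ∎

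*Remark:* Rounding down is what causes this delay. With divisible loads and no rounding, the sum-of-squares bound of Lemma 2 still holds. As in Lemma 4, a round then lowers $\sum_u(x(u)-\bar x)^2$ by at least

$$\frac1{2\Delta^2}\sum_{uv\in E}(x(u)-x(v))^2\ \ge\ \frac{\lambda_2}{2\Delta^2}\sum_u(x(u)-\bar x)^2,$$

where $\bar x$ is the average load. On any bounded-degree expander, the continuous algorithm of [1] therefore reaches discrepancy one in $O(\log(nK))$ rounds.

## 5 Conclusions

For $K\ge D+1$, geodesic congestion determines the worst-case time of discrete deal-agreement on every connected graph, up to a factor $O(\Delta D\log(nK))$. It does the same for the best fair schedule. The parameter ranks networks differently from the spectral gap. For polynomial $K$ in this range, hypercubes balance in polylogarithmic time, while random regular graphs of fixed degree need $n^{1/3+o(1)}$ rounds in the worst case.

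We leave open whether $T/T^*$ is bounded on every graph by a polynomial in $\Delta$ and $\log(nK)$ alone, with no factor of $D$.
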